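# BOUNDING THE VALUE OF INFORMATION WITHOUT SUPPORTING HYPERPLANES

Claude

*Autonomous unpublished manuscript*

Avriel and Williams bounded the expected value of perfect information by linearizing the optimal profit about a forecast, and showed that the best forecast for this purpose is the mean. This note gives a short, self-contained proof of their theorem. We assume that the random vector is finite-dimensional, that the maxima and expectations involved exist, and that the optimal profit is concave in the outcome, as it is when the profit is jointly concave in decision and outcome. The usual proofs rest on a supporting hyperplane, either directly or through Jensen's inequality. Ours applies one algebraic formula, which removes a random component without changing any expected value, once for each component. The known estimates for linear programs with convex or quadratic recourse follow in a few lines.

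---

A PLANNER selects a decision $x$ from a set $X$ and earns $\varphi(x,z)$, where $z$ is a random vector with $m$ components. We use $w$ for a possible outcome, and

$$\psi(w)=\max_x\varphi(x,w)$$

for the most that can be earned when that outcome is known. The planner may have to act before $z$ is observed (the *recourse problem*), may be allowed to act afterwards (*wait-and-see*), or may solve the deterministic problem in which $z$ equals its *expected value*. The three optimal values are

$$RP=\max_x E\varphi(x,z),\qquad WS=E\psi(z),\qquad EV=\psi(Ez), \tag{1}$$

and the *expected value of perfect information* is

$$EVPI=WS-RP. \tag{2}$$

For concave problems, AVRIEL AND WILLIAMS[1] attached an upper bound on $EVPI$ to each forecast $z^0$, and showed that the least of these bounds is $EV-RP$, attained at $z^0=Ez$. This result, comprising their Theorem 2 and their relations (8) and (9), is our Theorem 2.

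Comparing the bounds takes one line. The work lies in showing that the best of them is valid, that is, that $WS\leqq EV$. This inequality goes back to MADANSKY[7] for linear programs and to MANGASARIAN AND ROSEN[8] for nonlinear ones, and it is now customarily obtained by quoting Jensen's inequality for random vectors.[2] Written out in full, the proofs known to us take one of three routes.

The first, followed in reference 1, integrates a plane supporting $\psi$. Where $\psi$ has a corner, as is common in linear programming, the existence of that plane is a separation theorem.[12] The second is the simplified proof of Jensen's inequality by KLEBANOV,[5] who applies to the pair $(z,\psi(z))$ the theorem that a convex set contains the mean of every integrable random vector lying in it. That theorem is in turn proved by separation and a reduction of dimension.[3, 9] The third applies concavity to sample averages, and then needs the law of large numbers and the continuity of concave functions.

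The proof below needs none of these results. Besides the definition of concavity, it uses only that expectation is linear, monotone, and multiplicative on independent variables.

The device it employs has well-known ancestors. Cancelling a coordinate by combining vectors in which it has opposite signs is the step of Fourier–Motzkin elimination,[13] and the same combination occurs in the usual proof of the Hahn–Banach theorem.[6] Pairing positive with negative outcomes is also how a distribution of mean zero is written as a mixture of two-point distributions; see KALLENBERG[4] and PINELIS.[10] Like Klebanov, we work with the pair $(z,\psi(z))$. What we contribute is the mean-preserving elimination step (7) and the proof built on it, which we have not seen elsewhere. The bounds themselves are not new.

## BOUNDS ON THE VALUE OF PERFECT INFORMATION

THROUGHOUT, $z$ takes its values in a convex set $Z\subseteq R^m$ containing $Ez$, and the maximum $\psi(w)$ exists and is finite for each $w\in Z$. Reference 1 treats $Z=R^m$; here $Z$ need be neither open nor closed. We suppose that $z$ and $\psi(z)$ have finite expectations, and that the maximum $RP$ exists and is finite. The lower bound is classical.[1, 11]

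THEOREM 1. *Under these assumptions,* $EVPI\geqq0$.

*Proof.* If $\hat x$ solves the recourse problem, $EVPI$ is the expectation of the nonnegative variable $\psi(z)-\varphi(\hat x,z)$.

For the upper bounds we require $\psi$ to be concave. This holds whenever $X$ is convex and $\varphi$ is jointly concave. Indeed, if $x^1,x^2$ are optimal for $w^1,w^2$, and $0\leqq t\leqq1$, then

$$\psi[tw^1+(1-t)w^2]\geqq\varphi[tx^1+(1-t)x^2,\;tw^1+(1-t)w^2]\geqq t\psi(w^1)+(1-t)\psi(w^2).$$

Given a forecast $z^0\in Z$, let $\nabla\psi(z^0)$ denote the gradient of $\psi$ at $z^0$, or any *supergradient* there, meaning a vector $p$ such that

$$\psi(w)\leqq\psi(z^0)+p(w-z^0)\quad\text{for all }w\in Z. \tag{3}$$

Put

$$F(z^0)=\psi(z^0)+\nabla\psi(z^0)(Ez-z^0). \tag{4}$$

At $z^0=Ez$ the second term is zero and no slope has to be supplied, so $F(Ez)=EV$.

THEOREM 2. *Suppose in addition that $\psi$ is concave on $Z$. Then, for every forecast $z^0$ and every gradient or supergradient at $z^0$,*

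$$0\leqq EVPI\leqq EV-RP\leqq F(z^0)-RP. \tag{5}$$

*Thus each $F(z^0)-RP$ is an upper bound for $EVPI$, and $z^0=Ez$ gives the least of them.*

*Proof.* We first show that $WS\leqq EV$. Let $C\subseteq R^{m+1}$ consist of the vectors

$$\lambda\,(w-Ez,\;r-EV),\qquad \lambda\geqq0,\quad w\in Z,\quad r\leqq\psi(w). \tag{6}$$

By concavity, these are the nonnegative multiples of the points of a convex set, so $C$ is closed under nonnegative linear combinations. If the first $m$ components of (6) vanish, then $\lambda=0$ or $w=Ez$, and the last component is at most zero.

The random vector $Y=(z-Ez,\;\psi(z)-EV)$ lies in $C$ and has mean $(0,\;WS-EV)$. We make its components $i=1,\dots,m$ vanish in turn, keeping it in $C$ and keeping its mean.

At step $i$, draw the current $Y$ twice, independently (on the product of its probability space with itself). Let $P$ be the first draw if its $i$th component is positive, and $0$ otherwise. Let $N$ be the second draw if its $i$th component is nonpositive, and $0$ otherwise. Then $EP+EN=EY$, and in particular $a=EP_i=-EN_i\geqq0$. If $a=0$, then $Y_i=0$ almost surely already. Otherwise, replace $Y$ by

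$$\tilde Y=(P_iN-N_iP)/a. \tag{7}$$

This vector lies in $C$, because $P_i\geqq0$ and $-N_i\geqq0$. Its $i$th component is zero, and components that vanished almost surely still do. By independence it is integrable, and

$$E\tilde Y=(a\,EN+a\,EP)/a=EY.$$

After $m$ steps the first $m$ components vanish almost surely, so the last is almost surely at most zero. Its mean is still $WS-EV$. Hence $WS\leqq EV$.

With Theorem 1, this gives the first two inequalities of (5). The third is $EV\leqq F(z^0)$. For a supergradient it is (3) at $w=Ez$, as in reference 1. For a gradient, let $t\downarrow0$ in the concavity inequality

$$\psi(Ez)-\psi(z^0)\leqq\{\psi[z^0+t(Ez-z^0)]-\psi(z^0)\}/t.$$

This completes the proof.

When a supporting plane at $Ez$ is already in hand, integrating it is of course quicker. The saving is in the general theorem, where that plane no longer has to be produced. Corners of $\psi$ and means on the boundary of $Z$ need no separate treatment.

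The assumption $WS<\infty$ was made only for convenience. The proof applies equally with $\min\{\psi(z),n\}$ in place of $\psi(z)$ in the initial $Y$. This variable is integrable, since it lies between $\min\{\varphi(\hat x,z),n\}$ and $n$. Letting $n$ increase then gives $WS\leqq EV<\infty$.

Our hypotheses depart from the wording of reference 1 in two places, and in both the literal wording would make the theorem false.

First, that paper assumes at one point that $\varphi$ is concave, and at another only that it is concave in $z$. The latter is not enough. For $\varphi(x,z)=xz$, with $|x|\leqq1$ and $z=\pm1$ equally likely, we have $EVPI=1$ but $EV-RP=0$.

Second, at a corner it admits as $\nabla\psi(z^0)$ any vector whose components lie between the one-sided partial derivatives. For $m\geqq2$ such a vector need not satisfy (3). If $\varphi(x,w)=\min(w_1,w_2)$ and $z^0=0$, the zero vector would be admitted, and the constant outcome $z=(1,1)$ would give the impossible bound $EVPI\leqq-1$.

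Avriel and Williams also give a weaker estimate that avoids solving the recourse problem. If $x^0$ is optimal for the forecast $z^0$ and its expected profit exists, then $RP\geqq E\varphi(x^0,z)$, and (5) yields their bound

$$0\leqq EVPI\leqq\varphi(x^0,z^0)-E\varphi(x^0,z)+\nabla\psi(z^0)(Ez-z^0). \tag{8}$$

## APPLICATION TO PROGRAMS WITH RECOURSE

### Linear Programs with Convex Recourse

We keep the existence assumptions of the preceding section and recover the two working formulas of reference 1. Let

$$\varphi(x,z)=-cx-g(z-Ax),\qquad x\geqq0,$$

where the recourse cost $g$ is finite and convex, with $g(0)=0$. This profit is jointly concave. Let $x^*$ and $\pi^*$ be optimal primal and dual solutions of the program $\min cx$ subject to $Ax=z^0$, $x\geqq0$, so that $\pi^*A\leqq c$ and $cx^*=\pi^*z^0$. Suppose that recourse never undercuts the dual prices: $g(u)\geqq\pi^*u$ for all $u$. Then, for all $x\geqq0$ and all $w$,

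$$\varphi(x,w)\leqq-cx-\pi^*(w-Ax)\leqq-\pi^*w,$$

with equality at $(x^*,z^0)$. Thus $x^*$ is optimal for $z^0$, and $-\pi^*$ satisfies (3). Relation (8) becomes

$$0\leqq EVPI\leqq Eg(z-z^0)-\pi^*(Ez-z^0). \tag{9}$$

### Quadratic Recourse

Let $g(u)=qu+u'Qu$, with $Q$ symmetric and positive semidefinite, and let $z$ have finite second moments. Expansion about $Ez$ gives

$$E\varphi(x,z)=\varphi(x,Ez)-E[(z-Ez)'Q(z-Ez)].$$

The subtracted term does not involve $x$, so it equals $EV-RP$. Writing $Q=T'T$, we obtain from (5)

$$0\leqq EVPI\leqq\sum_i\operatorname{var}(Tz)_i. \tag{10}$$

*Example.* The elimination can be followed by hand in a concave problem with two products. Suppose demand departs from its mean by $(2,-1)$, $(-1,2)$, or $(-1,-1)$, each with probability $1/3$. Let $d_1,d_2,d_3$ be the corresponding values of $\psi(z)-EV$.

In the first step $a=2/3$, and (7) produces the vectors

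$$\tfrac32(0,\;3,\;d_1+2d_2)\qquad\text{and}\qquad\tfrac32(0,\;-3,\;d_1+2d_3),$$

each with probability $1/9$, and zero otherwise. In the second step $a=1/2$, and (7) produces

$$\bigl(0,\;0,\;27(d_1+d_2+d_3)\bigr)$$

with probability $1/81$, and zero otherwise. This vector belongs to $C$, so its last component is at most zero. Therefore $WS-EV=(d_1+d_2+d_3)/3\leqq0$.

## REFERENCES

1. M. Avriel and A. C. Williams, "The Value of Information and Stochastic Programming," *Opns. Res.* **18,** 947–954 (1970).
2. J. R. Birge and F. Louveaux, *Introduction to Stochastic Programming*, Chapter 4, Springer, New York, 1997.
3. R. M. Dudley, *Real Analysis and Probability*, Theorem 10.2.6, Cambridge University Press, Cambridge, 2002.
4. O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Chapter 14, Springer, New York, 2002.
5. I. Klebanov, "Graph Convex Hull Bounds as Generalized Jensen Inequalities," arXiv:2304.04856 (2023, revised 2024).
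6. P. D. Lax, *Functional Analysis*, Chapter 3, Wiley, New York, 2002.
7. A. Madansky, "Inequalities for Stochastic Linear Programming Problems," *Management Sci.* **6,** 197–204 (1960).
8. O. L. Mangasarian and J. B. Rosen, "Inequalities for Stochastic Nonlinear Programming Problems," *Opns. Res.* **12,** 143–154 (1964).
9. M. J. Neely, "Opportunistic Learning for Markov Decision Systems with Application to Smart Robots," Lemma 12, arXiv:2408.05322 (2024).
10. I. Pinelis, "Optimal Two-Value Zero-Mean Disintegration of Zero-Mean Random Variables," arXiv:0803.2068 (2008).
11. H. Raiffa and R. Schlaifer, *Applied Statistical Decision Theory*, Chapter 4, Harvard Business School, Boston, 1961.
12. R. T. Rockafellar, *Convex Analysis*, Theorem 23.4, Princeton University Press, Princeton, 1970.
13. A. Schrijver, *Theory of Linear and Integer Programming*, Section 12.2, Wiley, Chichester, 1986.
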